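# The Sharp Entropy Bound on the Smoothness of Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*— A packet switch that cycles through a set of connection patterns should visit each pattern at regular intervals. Lee measured this regularity by a smoothness $L$ that is bounded below by the entropy $H$ of the pattern weights, and he showed that $L<H+1/2$ is achievable. Known quasi-regular sequences lower the constant to $0.0849\ldots$ when no frame is imposed. This paper finds the best constant and then studies the problem for the input-output paths of a crossbar switch.**

**1. For any rational weights and any frame size compatible with them, there is a scheduling with $L\le H+\kappa$, where $\kappa=0.06727\ldots$ is given explicitly. The constant cannot be lowered for any number $K\ge2$ of patterns, even with arbitrarily long frames.**

**2. If the decomposition of the capacity matrix is prescribed, the least excess of two-dimensional smoothness over entropy has supremum exactly $1/2$ bit per port, taken over all switch sizes and decompositions.**

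**3. If the decomposition and the frame size may be chosen, every rational doubly stochastic matrix can be scheduled with an excess below $1/6$ bit on all paths simultaneously. One matrix requires more than $0.0687$ bit per port, so the constant $\kappa$ does not carry over to two dimensions.**

## I. Introduction

A switch can guarantee bandwidth without computing a matching in every time slot. In path switching [2], the capacity matrix is written as a convex combination $C=\sum_{i=1}^K\phi_iP_i$ of connection patterns, called *states*. The state $P_i$ is then used in a fraction $\phi_i$ of the slots of each frame. The weights fix the bandwidth, and the order of the states fixes the delay jitter.

Lee [1] compared the choice of this order with source coding. He let the logarithm of the root mean square interstate time play the part of a codeword length, and called its average $L$ the *smoothness*. His counterpart of the noiseless coding theorem [1, Theorems 9 and 10] says that every scheduling has $L\ge H$, and that some scheduling has

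$$L<H+\tfrac12. \tag{1}$$

The proof of (1) draws the states independently, without a frame. Our purpose is to determine how much of the *redundancy* $L-H$ is unavoidable.

***The single-server problem***. The best earlier bound that we know comes from quasi-regular sequences. Kempe, Schulman and Tamuz [5] constructed random sequences with prescribed frequencies in which the gaps of each symbol differ by a factor of at most two. Frisch, Hann-Caruthers and Vahidi Ferdowsi [6, Theorem 1.2] obtained deterministic infinite sequences with this property. Gaps in $[b,2b]$ with mean $\mu$ have second moment at most $3b\mu-2b^2\le\frac98\mu^2$, so these sequences have redundancy at most $\frac12\log_2\frac98$. The ratio $9/8$ also appears in the analysis [4] of the golden ratio policy [3].

Within a fixed frame, the closely related problem of minimizing the variance of the gaps is NP-hard [7]. For two symbols it is solved by the evenly spaced sequence [7], [8].

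We show that two states, with weights close to $7/9$ and $2/9$, give the worst case among all decompositions. Evaluating this example is easy. The work lies in scheduling every other decomposition equally well, with exact weights and within the given frame. The hardest case has one dominant state, because the other states must then avoid adjacent slots. We separate them by deforming the time axis, and we show that spare capacity makes the deformation cheap.

***The two-dimensional problem***. A path from an input to an output may be served by many states. Lee proved an entropy lower bound for the smoothness of paths [1, Theorem 11], and his examples indicate that the choice of decomposition matters. We quantify this effect. Table I summarizes the bounds.

| Problem | Earlier upper bound | This paper |
|---|---|---|
| Single server | $1/2$ [1]; $0.0849\ldots$ from [5], [6] | exactly $0.06727\ldots$, in the given frame |
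| Crossbar, prescribed decomposition | $1/2$ by random scheduling | exactly $1/2$ |
| Crossbar, free decomposition and frame | $1/2$ by random scheduling | between $0.0687$ and $1/6$ |

TABLE I. WORST-CASE REDUNDANCY IN BITS (PER PORT FOR A CROSSBAR)

Several of our tools are known. Independent random shifts of periodic streams are used in [9] and [5, Section 6]. Substituting one sequence into another is the basis of the Huffman round robin algorithm described in [1]. Recursive halving of a matrix goes back to Euler partitions [10], and Szymanski [11] applied it to low-jitter switching.

Section II states the main theorem and proves that its constant cannot be improved. Section III constructs placements in continuous time, and Section IV converts them into schedulings. Section V treats the crossbar switch, and Section VI concludes. The numerical estimates are collected in Appendix I.

## II. Smoothness and Redundancy of Scheduling

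### A. Variance of Interstate Times

Let $\phi_1,\dots,\phi_K$ be positive rational weights with sum one. A *frame size* is a positive integer $F$ such that every $n_i=\phi_iF$ is an integer. A *scheduling* is an $F$-periodic sequence of states in which $P_i$ occurs $n_i$ times per period. The interstate times, or *gaps*, of $P_i$ in one period are $X^{(i)}_1,\dots,X^{(i)}_{n_i}$. Their mean is $1/\phi_i$, and we denote their variance by $V_i$. Throughout, $\log$ has base two.

***Definition** 1 (Lee):* The smoothness and the entropy are

$$L=\sum_{i=1}^K\phi_i\log\sqrt{\frac1{n_i}\sum_{k=1}^{n_i}\big(X_k^{(i)}\big)^2},\qquad H=\sum_{i=1}^K\phi_i\log\frac1{\phi_i}.$$

The second moment of the gaps is $\phi_i^{-2}+V_i$, so

$$L-H=\frac{J}{2\ln2},\qquad J=\sum_{i=1}^K\phi_i\ln(1+\phi_i^2V_i). \tag{2}$$

### B. The Two-State Obstruction

Put $f(\mu)=\{\mu\}(1-\{\mu\})\le1/4$, where $\{\mu\}$ is the fractional part of $\mu$. Suppose that integers $X$ have mean $\mu$ and variance $V$, and let $k=\lfloor\mu\rfloor$. The numbers $(X-k)(X-k-1)$ are nonnegative and have mean $V-f(\mu)$. Hence a state of weight $u$ contributes at least

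$$B(u)=u\ln\big(1+u^2f(1/u)\big) \tag{3}$$

to $J$. Equality holds when all its gaps are $\lfloor1/u\rfloor$ or $\lceil1/u\rceil$.

For $\frac1{k+1}\le u\le\frac1k$ we have $u^2f(1/u)=(1-ku)((k+1)u-1)$. We will use the two functions

$$A(q)=B(1-q)=(1-q)\ln(1+q-2q^2),\qquad 0\le q\le\tfrac12,$$

$$\Gamma(q)=A(q)+B(q)=A(q)+q\ln(9q-20q^2),\qquad \tfrac15\le q\le\tfrac14.$$

Define

$$J^*=\max_{1/5\le q\le1/4}\Gamma(q),\qquad \kappa=\frac{J^*}{2\ln2}=0.06727\ldots \tag{4}$$

The maximum is attained at $q^*\approx0.222$, and $0.093268<J^*<0.093269$ by Appendix I.

***Theorem** 1:* For all positive rational weights with sum one, and for every frame size $F$, there is a scheduling with

$$H\le L\le H+\kappa. \tag{5}$$

Conversely, for every $K\ge2$ and $\epsilon>0$, there are $K$ such weights for which every scheduling, of any frame size, has $L>H+\kappa-\epsilon$.

*Proof of the converse:* Every term of $J$ is nonnegative, so $J\ge B(\phi_1)+B(\phi_2)$ by (3). Let $(\phi_1,\phi_2)$ tend to $(1-q^*,q^*)$ and let the other weights tend to zero. The lower bound tends to $J^*$. □

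This argument uses only that the gaps are integers with mean $1/\phi_i$. It therefore also applies to schedulings without a frame. The next two sections prove the upper bound in (5).

## III. Placement of States in Continuous Time

***Definition** 2:* A *placement* of a set $G$ of states assigns to each $i\in G$ an $F$-periodic set of real points, with $n_i$ points per period. It is *$\ell$-separated* if any two points, of the same state or of different states, are at distance at least $\ell$. With $V_i$ the variance of the gaps of state $i$, the *cost* of the placement is $\sum_{i\in G}\phi_i^3V_i$. We write

$$w(G)=\sum_{i\in G}\phi_i,\qquad S(G)=\sum_{i\in G}\phi_i^3.$$

Since $\ln(1+v)\le v$, the cost of a set of states in a scheduling bounds its contribution to $J$.

### A. Random Displacements

For a bounded measurable $F$-periodic function $g$, let

$$\Delta(g)=\sup_h\frac1F\int_0^F\big(g(t+h)-g(t)\big)^2dt.$$

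Suppose that each point $t$ of a state is moved to $t+\sum_rg_r(t-\theta_r)$, where the $\theta_r$ are independent and uniform on $[0,F)$. Suppose also that the order of the points is preserved. Each gap then changes by a sum of independent variables of mean zero, and the $r$th of these has variance at most $\Delta(g_r)$. The new gap variance $V'$ therefore satisfies

$$E[V']\le V+\sum_r\Delta(g_r). \tag{6}$$

Our displacements are built from the pulse $\psi(t)=\operatorname{sgn}(t)\max(1-|t|,0)$, with $\psi(0)=0$.

***Proposition** 1:* Let $Z$ be an $F$-periodic, $2b$-separated set with $uF$ points per period, and let $g(t)=\sum_{z\in Z}\psi((t-z)/b)$. Then $\Delta(g)\le2bu$.

*Proof:* The function $R(s)=\int\psi(t)\psi(t+s)\,dt$ is even and vanishes for $|s|\ge2$. Integration gives

$$R(s)=\begin{cases}(1-s)^2-\frac13+\frac16s^3,&0\le s\le1,\\[2pt]-\frac16(2-s)^3,&1\le s\le2.\end{cases}$$

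The pulses do not overlap, so the mean of $g^2$ is $\frac23bu$. Moreover,

$$\frac1F\int_0^Fg(t)g(t+h)\,dt=\frac bF\sum_{z\in Z\cap[0,F)}\ \sum_{z'\in Z}R\Big(\frac{z+h-z'}b\Big).$$

We claim that each inner sum is at least $-1/3$. Its arguments are $2$-separated, so at most two of them lie in $(-2,2)$. A single term is at least $-1/3$. If there are two, their absolute values $s\le s'$ satisfy $s+s'\ge2$. For $s\ge1$, both terms are at least $-1/6$. For $s<1$, we have $R(s')\ge-s^3/6$, and the sum is at least $(1-s)^2-1/3$.

It follows that $\Delta(g)\le2(\frac23+\frac13)bu$. □

### B. Merging of Placements

There are two ways to combine placements. In the first, all groups of states make room for one another.

***Proposition** 2:* Let $G_1,\dots,G_m$ be disjoint, and let $\sigma_1,\dots,\sigma_m$ be positive with sum one. Suppose that each $G_r$ has an $(\ell/\sigma_r)$-separated placement. Then the union has an $\ell$-separated placement whose cost exceeds the sum of their costs by at most

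$$\frac{\ell^3}4\sum_{r}\sum_{j\ne r}\frac{S(G_r)\,w(G_j)}{\sigma_j}.$$

*Proof:* Let $Z_r$ be the set of points of $G_r$, and put

$$g_r(t)=\frac\ell2\sum_{z\in Z_r}\psi\Big(\frac{2\sigma_r(t-z)}\ell\Big).$$

Proposition 1 gives $\Delta(g_r)\le\ell^3w(G_r)/(4\sigma_r)$. Shift each $Z_r$ by an independent uniform $\theta_r\in[0,F)$. Almost surely, the shifted points are distinct. Apply to all of them the map

$$\Psi(t)=t+\sum_rg_r(t-\theta_r).$$

Between these points, $\Psi$ is continuous and piecewise linear, with slope at least $1-\sum_r\sigma_r=0$. At each point it jumps upward by $\ell$ and takes the middle value of the jump. The images therefore keep their order and are $\ell$-separated. They are periodic because $\Psi(t+F)=\Psi(t)+F$.

Since $g_r$ vanishes on $Z_r$, the points of $G_r$ are displaced only by the $g_j$ with $j\ne r$. Condition on $\theta_r$ and apply (6) to each state of $G_r$. This gives the stated bound for the expected cost, and some choice of shifts does at least as well. □

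In the second way, one state has priority and does not move.

***Proposition** 3:* Suppose that $G$ has a $3\ell$-separated placement, and that a further state has weight $u\le1/(2\ell)$. Then the union has an $\ell$-separated placement in which the new state is equally spaced. The cost increases by at most $2\ell^3uS(G)$.

*Proof:* Place the new state on $Z=\theta+u^{-1}\mathbb Z$, with $\theta$ uniform on $[0,F)$. This set is $2\ell$-separated, and almost surely it contains no point of $G$. Move each point $t$ of $G$ to

$$t+\ell\sum_{z\in Z}\psi\big((t-z)/\ell\big).$$

A point within distance $\ell$ of some $z$ goes to $z\pm\ell$, and the other points stay fixed. All points of $G$ are now at distance at least $\ell$ from $Z$. None has moved by more than $\ell$, so they keep their order and remain $\ell$-separated. By Proposition 1, the displacement has $\Delta\le2\ell^3u$, and (6) completes the proof. □

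### C. Placement with Spare Capacity

The *load* of an $\ell$-separated placement is $\ell w(G)\le1$. The next theorem shows how the cost falls with the load, uniformly in the number of states.

***Theorem** 2:* Let $(\rho,\gamma)$ be one of the pairs

$$(\tfrac12,1),\qquad(\tfrac23,\tfrac54),\qquad(\tfrac78,\tfrac53).$$

Let $G$ be a nonempty set of states, with $w=w(G)$ and $S=S(G)$. If $0<\ell w\le\rho$, then $G$ has an $\ell$-separated placement of cost at most

$$\frac{\ell^3w}8\,(\gamma w^3-S). \tag{7}$$

*Proof:* Fix the pair and use induction on $|G|$, for all $\ell$ at once. A single state can be equally spaced at cost zero.

For $|G|\ge2$, measure costs in units of $\ell^3w^4/8$ and put $s=S/w^3$. The required bound becomes $\gamma-s$. For a group $G_r\subsetneq G$, put $u_r=w(G_r)/w$ and $s_r=S(G_r)/w^3$. If $\sigma_r\ge u_r$, the induction hypothesis gives an $(\ell/\sigma_r)$-separated placement of $G_r$ with cost at most

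$$\frac{u_r}{\sigma_r^3}(\gamma u_r^3-s_r)\le\gamma u_r-\frac{s_r}{u_r^2}. \tag{8}$$

In these units, Proposition 2 adds at most $2\sum_r\sum_{j\ne r}s_ru_j/\sigma_j$. Let $xw$ be the largest weight in $G$. Put $y=1-x$ and $t=s-x^3$, so that $0\le t\le y^3$.

*1) The case $x\le4/7$.* We can partition $G$ into two groups with all $u_r\le4/7$, or into three groups with all $u_r\le3/7$. To see this, note first that if $x\ge3/7$, the largest state can form one of two groups. Otherwise, list the states and take the shortest initial segment of relative weight at least $3/7$. If its relative weight is at most $4/7$, cut the list there. If not, use as three groups the last state of the segment, the states before it, and the states after it.

If $m$ is the number of groups, then $u_r^{-2}\ge2m-1$ in both situations. Take $\sigma_r=u_r$. The total cost is at most

$$\gamma-(2m-1)s+2(m-1)s=\gamma-s.$$

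*2) The case $\rho=1/2$ and $y\le1/3$.* Place all states except the largest by (8), with $\sigma_r=1/3$. Add the largest state by Proposition 3. Since $27y\le9\le16x$, the total cost is at most

$$27y(y^3-t)+16xt\le16xy^3\le3xy=1-x^3-y^3\le1-s.$$

*3) The remaining cases.* Here $y<3/7$. Let $G_1$ consist of the largest state and $G_2$ of the others. Take $\sigma_1=\rho x$ and $\sigma_2=1-\rho x\ge y$. Equal spacing places $G_1$ at cost zero, with separation $1/(xw)\ge\ell/\sigma_1$.

Put $\lambda=y/\sigma_2$. Since $y^{-2}>5$ and $2/\rho\le4$, the total cost is at most

$$\gamma y-\frac t{y^2}+2\lambda x^3+\frac{2t}\rho\le\gamma y+2\lambda x^3-t.$$

This is at most $\gamma-x^3-t=\gamma-s$, provided that

$$x^2(1+2\lambda)\le\gamma. \tag{9}$$

Suppose first that $1/3\le y<3/7$. Then $x^2\le4/9$ and $\lambda\le3/(7-4\rho)$. For the three pairs, the left side of (9) is at most $44/45$, $124/117$ and $76/63$ respectively, so (9) holds.

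Suppose next that $y\le1/3$. For $\rho=2/3$ we have $\lambda=3y/(1+2y)$, and (9) follows from

$$5(1+2y)-4(1-y)^2(1+8y)=(1-7y)^2+y^2(11-32y)\ge0.$$

For $\rho=7/8$ we have $\lambda=8y/(1+7y)$, and (9) follows from

$$5(1+7y)-3(1-y)^2(1+23y)=2(1-7y)^2+y^2(37-69y)\ge0.\qquad\square$$

## IV. Scheduling Within the Given Frame

To *round* a $1$-separated placement, send each point $t$ to the slot $\lfloor t+\theta\rfloor$, using a single $\theta$ uniform on $[0,1)$. Distinct points receive distinct slots, and the period remains $F$. A $2$-separated placement occupies no two adjacent slots. A gap $X$ becomes $\lfloor X\rfloor$ or $\lceil X\rceil$, with mean $X$. Thus

$$E[V_i^{\rm rounded}]\le V_i+\tfrac14. \tag{10}$$

Order the weights so that $\phi_1\ge\phi_2\ge\cdots$, and write

$$p=\phi_1,\qquad q=1-p,\qquad S=\sum_{i\ge2}\phi_i^3.$$

---

The scheduling algorithm for $K\ge2$ states:

- Step 1 If $p\le9/16$, schedule $P_2,\dots,P_K$ recursively in a frame of size $qF$, and stretch the time axis by $1/q$.
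- Step 2 If $p>9/16$, construct instead a $2$-separated placement of $P_2,\dots,P_K$, as specified in Section IV-B.
- Step 3 Round the placement and give all vacant slots to $P_1$.

---

We prove by induction on $K$ that some outcome has $J\le J^*$. For $K=1$ we have $J=0$.

### A. Decompositions Without a Dominant State

Let $p\le9/16$. The stretched placement consists of the points $k/q$, $k\in\mathbb Z$. After rounding, the number of occupied slots among any $m$ consecutive slots differs from $mq$ by less than one. The number of vacant slots therefore differs from $mp$ by less than one.

Consequently, every gap $X$ of $P_1$ satisfies $(X-1)p<1<(X+1)p$. Equality holds in (3), and $P_1$ contributes $B(p)\le p^3f(1/p)$.

Let $V_i'$ be the variances in the recursive scheduling, whose weights are $\phi_i/q$. By (10) and Jensen's inequality, for $i\ge2$,

$$E\ln(1+\phi_i^2V_i)\le\ln\big(1+(\phi_i/q)^2V_i'\big)+\phi_i^2/4.$$

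The induction hypothesis now gives

$$E[J]\le qJ^*+p\eta,\qquad \eta=p^2f(1/p)+\frac S{4p}.$$

It suffices to show that $\eta\le J^*$.

1) If $p\le1/3$, then $S\le p^2q$. Hence $\eta\le p^2/4+pq/4=p/4\le1/12<J^*$.

2) If $1/3\le p\le1/2$, the remaining weights are at most $p$ and sum to $1-p$. Convexity gives $S\le p^3+(1-2p)^3\le p^3+p(1-2p)^2$. Hence

$$\eta\le(1-2p)(3p-1)+\frac{p^2+(1-2p)^2}4=-\frac34+4p-\frac{19}4p^2\le\frac7{76}<J^*.$$

3) If $1/2\le p\le9/16$, then $S\le q^3$, so $\eta\le q(2p-1)+q^3/(4p)$. The derivatives of these two terms with respect to $p$ are at least $3/4$ and $-1/2$. The bound is therefore largest at $p=9/16$, where it equals $847/9216<J^*$.

### B. Decompositions With a Dominant State

Let $q<7/16$. The states $P_2,\dots,P_K$ never occupy adjacent slots, so all gaps of $P_1$ are $1$ or $2$. Thus $P_1$ contributes exactly $A(q)$. Apply Theorem 2 with $\ell=2$ and any pair for which $2q\le\rho$. By (10),

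$$E[J]\le A(q)+\gamma q^4+(\tfrac14-q)S. \tag{11}$$

There are four cases. The estimates (14)–(18) used here are proved in Appendix I.

1) If $1/3\le q<7/16$, take the pair $(7/8,5/3)$. By (16), $E[J]\le A(q)+\frac53q^4<J^*$.

2) If $1/4\le q\le1/3$, take the pair $(2/3,5/4)$. By (17), $E[J]\le A(q)+\frac54q^4<J^*$.

3) If $q\le1/4$ and $\phi_2\le0.21$, take the pair $(1/2,1)$. Convexity gives $S\le0.21^3+0.04^3<0.0094$. Then (11) and (18) give $E[J]<J^*$.

4) Suppose that $q\le1/4$ and $u=\phi_2>0.21$. This case contains the extremal weights, and we replace (11) by a construction that gives priority to $P_2$. Put $v=q-u<0.04$.

If $v=0$, space $P_2$ equally. Otherwise, place $P_3,\dots,P_K$ by Theorem 2 with $\ell=6$ and the pair $(1/2,1)$, at cost at most $27v^4$. Then add $P_2$ by Proposition 3 with $\ell=2$, which costs at most $16uv^3\le4v^3$.

The state $P_2$ is equally spaced, so after rounding it contributes exactly $B(u)$. The expected contribution of $P_3,\dots,P_K$ is at most

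$$27v^4+4v^3+\tfrac14v^3\le v^2.$$

By (14) and (15), $A'(u)<0$ and $A(u+v)\le A(u)-\frac43v^2$. Therefore

$$E[J]\le A(u+v)+B(u)+v^2\le\Gamma(u)\le J^*.$$

In every case some outcome has $J\le J^*$. By (2), this completes the proof of Theorem 1. □

## V. Two-Dimensional Scheduling

Let $C=[c_{ij}]$ be a rational doubly stochastic matrix of order $N$. A scheduling of $C$ is a periodic sequence of permutation matrices with average $C$. The path $(i,j)$ receives a *token* in each slot whose matrix has a one in position $(i,j)$.

***Definition** 3 (Lee):* For $c_{ij}>0$, let $d_{ij}$ be the logarithm of the root mean square gap between the tokens of the path $(i,j)$. Summing over the positive entries, put

$$D=\sum_{i,j} c_{ij}d_{ij},\qquad H(C)=\sum_{i,j} c_{ij}\log\frac1{c_{ij}}.$$

Let $Q_{ij}\ge1$ be $c_{ij}^2$ times the mean square gap of the path. Then

$$d_{ij}=\log\frac1{c_{ij}}+\frac12\log Q_{ij},\qquad D-H(C)=\frac12\sum_{i,j}c_{ij}\log Q_{ij}. \tag{12}$$

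We drop the subscripts when a single path is considered.

### A. Prescribed Decomposition

A smooth order of the states need not be smooth for the paths. The upper bound in the next theorem is Lee's random scheduling argument, applied to paths. The converse shows that its constant is the right one in this setting.

***Theorem** 3:* Every decomposition $C=\sum_k\phi_kP_k$ into permutation matrices with rational weights has a scheduling with $D<H(C)+N/2$. For every $\epsilon>0$, there is such a decomposition, of some order $N$, all of whose schedulings have $D>H(C)+(\frac12-\epsilon)N$.

*Proof:* Fix a path of capacity $c$. Let $\pi_h$ be the fraction of the $F$ cyclic windows of $h$ slots that contain no token of this path. A gap $X$ contains $\max(X-h,0)$ such windows. Summing over $h$ gives

$$Q=c\Big(1+2\sum_{h\ge1}\pi_h\Big). \tag{13}$$

If the frame is put in uniformly random order, then $E[\pi_h]\le(1-c)^h$. Hence $E[Q]\le2-c$, and the upper bound follows from (12) and Jensen's inequality.

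For the converse, fix $n\ge2$ and take $K$ states of weight $1/K$. The matrices are block diagonal, with one block of order $n$ for each $a\in\mathbb Z_n^K$. On block $a$, the state $P_k$ is the cyclic shift by $a_k$.

Choose a block uniformly at random, and then a uniform position in that block. Each state serves the chosen path independently with probability $1/n$. For any scheduling,

$$\frac{D-H(C)}N=\frac n2E[c\log Q],$$

where the term is zero if $c=0$.

A window of $h$ slots contains at most $h$ states, so $E[\pi_h]\ge(1-1/n)^h$. It shares a state with at most $h^2F/K$ windows, so $\operatorname{Var}[\pi_h]\le h^2/K$. Also, $c\to1/n$ in probability as $K\to\infty$.

Truncate (13) at a large fixed $h$ and apply Chebyshev's inequality. For each $\delta>0$, we obtain $Q\ge2-1/n-\delta$ with probability tending to one, uniformly over all schedulings. Since $Q\ge1$ whenever $c>0$,

$$\liminf_{K\to\infty}\ \inf_{\text{schedulings}}\frac{D-H(C)}N\ge\frac12\log\Big(2-\frac1n\Big).$$

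Taking $n$ large completes the proof. □

### B. Free Decomposition

We now choose the permutation matrices together with their order. The halving below is that of [10], [11]. We order the halves at random and estimate the second moment of the gaps.

***Theorem** 4:* Every rational doubly stochastic matrix has a scheduling, with some finite frame size, in which every path with $c_{ij}>0$ satisfies

$$d_{ij}<\log\frac1{c_{ij}}+\frac16.$$

In particular, $D<H(C)+N/6$.

*Proof:* A path with $c=1$ has $d=0$. For each entry $0<c<1$, let $W\ge2$ be the power of two with $cW=1+\alpha$ and $0\le\alpha<1$. Choose a power of two $T$ with $T\ge16W$ for all these entries.

Consider the matrices with row and column sums $T$ whose entries lie between $\lfloor Tc_{ij}\rfloor$ and $\lceil Tc_{ij}\rceil$. By total unimodularity, they form a polytope with integer vertices [12]. The rational matrix $TC$ is therefore the average of a finite list of such integer matrices. Assign a block of $T$ slots to each matrix of the list, and schedule each block as follows.

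---

The random halving algorithm:

- Step 1 If the interval has one slot, its matrix is a permutation matrix. Use it.
- Step 2 Otherwise, the odd entries form a bipartite graph with even degrees. Decompose this graph into cycles. Halve all entries, rounding up and down alternately along each cycle. The result and the remainder are two matrices with half the original row and column sums.
- Step 3 Assign the two matrices to the two halves of the interval by an independent fair coin, and recurse.

---

Fix a path with $0<c<1$. Its token count is split evenly at each step, and any extra token goes to a side chosen by a fresh fair coin. In a uniformly chosen block, an interval of length $2^j$ in the recursion therefore has $\lfloor2^jc\rfloor$ or $\lceil2^jc\rceil$ tokens, with mean $2^jc$.

Call the intervals of length $W$ *windows*. A fraction $\alpha$ of them have two tokens, and the others have one. Put $\mu=\min(\alpha,1-\alpha)$. We first estimate the expected fraction $\tau$ of adjacent pairs of windows that have different counts.

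Let $m_1,m_2$ be the counts of two sibling intervals. Their sum is confined to two consecutive integers, one of which is even, say $2k$. Then $(m_1-k)(m_2-k)=0$ and $E[m_1]=E[m_2]$, so $\operatorname{Cov}(m_1,m_2)\le0$.

Two distinct windows in a block are, or descend from, two such siblings. Given $m_1,m_2$, their counts are independent, with means proportional to $m_1,m_2$. Their covariance is thus nonpositive, and they differ with probability at least $2\alpha(1-\alpha)\ge\mu$. If the windows are themselves siblings, they differ exactly when their parent has three tokens, which has probability $2\mu$. Half of the adjacent pairs are siblings, and at most $1/16$ of them cross a block boundary. Hence

$$\tau\ge\mu+\tfrac7{16}\mu\ge\tfrac75\mu.$$

Next, divide time into *cells*. A window with one token is one cell, and a window with two tokens is two cells of length $W/2$. Given the cells, each holds one token, and the positions of the tokens are independent and uniform. The gap $X$ between the tokens of adjacent cells of lengths $a$ and $b$ satisfies

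$$E[X^2]\le\frac{(a+b)^2}4+\frac{a^2+b^2}{12}=\frac7{12}(a^2+b^2)-\frac{(a-b)^2}4.$$

The expected sum of squared gaps per window is therefore at most $W^2\big(\frac7{12}(2-\alpha)-\frac\tau{16}\big)$. There are $1+\alpha$ tokens per window, so

$$E[Q]\le\frac7{240}(1+\alpha)(40-20\alpha-3\mu).$$

For $\mu=\alpha$ we use $(1+\alpha)(40-23\alpha)\le63^2/92$. For $\mu=1-\alpha$ we use $(1+\alpha)(37-17\alpha)\le54^2/68$. In both cases $E[Q]<1.259<2^{1/3}$.

Finally, form the frame from $r$ repetitions of the list, with independent coins. Each $Q_{ij}$ is an average of $r$ bounded terms, and each term depends on only two cyclically consecutive repetitions. Its variance tends to zero as $r$ grows. For large $r$, some outcome thus has $Q_{ij}<2^{1/3}$ on all paths at once, and (12) gives the theorem. □

Even the best decomposition does not always reach the single-server constant.

***Theorem** 5:* Every scheduling of

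$$C=\frac1{100}\begin{bmatrix}79&0&14&7\\0&79&7&14\\21&0&79&0\\0&21&0&79\end{bmatrix}$$

has $(D-H(C))/4>0.0687>\kappa$.

*Proof:* By (3), each diagonal entry contributes at least $A(0.21)>0.0907$ to $\sum c_{ij}\ln Q_{ij}$.

The path $(3,1)$ has a token exactly when $(1,1)$ has none, that is, exactly when $(1,3)$ or $(1,4)$ has one. Suppose that $(1,4)$ has $r$ tokens per frame. At least $r$ of the $2r$ gaps of $(1,3)$ contain no token of $(1,4)$, and these are also among the $3r$ gaps of $(3,1)$. Select $r$ of them and write their mean as $a/0.21$.

If a list has mean one and a fraction $\beta$ of it has mean $z$, its variance is at least $\frac\beta{1-\beta}(z-1)^2$. The paths $(3,1)$ and $(1,3)$ therefore contribute at least

$$0.21\Big[\ln\big(1+\tfrac12(a-1)^2\big)+\tfrac23\ln\big(1+\tfrac49(a-\tfrac32)^2\big)\Big].$$

This expression has its minimum in $1\le a\le3/2$. There we may use $\ln(1+v)\ge\frac{15}{16}v$, valid for $0\le v\le1/8$, together with

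$$\tfrac12(a-1)^2+\tfrac8{27}(a-\tfrac32)^2\ge\tfrac2{43}.$$

The contribution exceeds $0.0091$. The same argument applies to $(4,2)$ and $(2,4)$. Hence

$$\frac{D-H(C)}4>\frac{4(0.0907)+2(0.0091)}{8\ln2}>0.0687.\qquad\square$$

## VI. Conclusion

In source coding, the integrality of codeword lengths costs up to one bit. In single-server scheduling, the integrality of gaps and the competition for slots together cost at most $\kappa=0.06727\ldots$ bit. Two states already force this constant, and the shortest frame suffices to meet it.

In a crossbar switch the decomposition matters. A prescribed decomposition can cost almost half a bit per port, while a suitable one always costs less than a sixth. We have not determined the best constant for a free decomposition, which lies between $0.0687$ and $1/6$. We also leave open whether Theorem 4 holds within the shortest frame.

## APPENDIX I
## ESTIMATES FOR THE TWO-STATE FUNCTION

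Differentiation gives

$$A'(q)=-\ln(1+q-2q^2)+\frac{1-4q}{1+2q},\qquad A''(q)=\frac{4q-1}{1+q-2q^2}-\frac6{(1+2q)^2}.$$

In particular,

$$A''(q)\le-\tfrac83\qquad(0\le q\le\tfrac14), \tag{14}$$

$$A'(0.21)=-\ln1.1218+\tfrac{8}{71}<-0.002. \tag{15}$$

On $[1/5,1/4]$ we have

$$B''(q)=\frac{9-40q}{9q-20q^2}-\frac{180}{(9-20q)^2}\le1-7.2,$$

so $\Gamma''<-8$. Moreover,

$$\Gamma(\tfrac29)=\tfrac79\ln\tfrac{91}{81}+\tfrac29\ln\tfrac{82}{81}=0.0932680\ldots,\qquad \Gamma'(\tfrac29)=\ln\tfrac{82}{91}+\tfrac1{13}+\tfrac1{41}=-0.0028\ldots$$

Hence $0.093268<J^*\le\Gamma(2/9)+0.003^2/16<0.093269$.

On $[1/3,7/16]$, the function $A(q)+\frac53q^4$ is convex, since its second derivative is at least $-54/25+20/9>0$. Its values at the endpoints are $0.0908\ldots$ and $0.0910\ldots$. Thus

$$A(q)+\tfrac53q^4<0.0911<J^*\qquad(\tfrac13\le q\le\tfrac7{16}). \tag{16}$$

On $[1/4,1/3]$, the derivative of $A(q)+\frac54q^4$ is at most $-\ln\frac{10}9-\frac35(4q-1)+5q^3$. This expression is convex and negative at both endpoints, so it is negative throughout. Thus

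$$A(q)+\tfrac54q^4\le\tfrac34\ln\tfrac98+\tfrac5{1024}<0.093221<J^*\qquad(\tfrac14\le q\le\tfrac13). \tag{17}$$

On $[0,1/4]$, put $U(q)=A(q)+q^4+0.0094(\frac14-q)$. By (14), $U''\le-8/3+3/4<0$. From $\ln1.1232=0.1161817\ldots$ we obtain $U(0.22)<0.093247$ and $0<U'(0.22)<0.0004$. The tangent at $0.22$ then gives

$$U(q)<0.093247+0.03(0.0004)=0.093259<J^*\qquad(0\le q\le\tfrac14). \tag{18}$$

## References

[1] T. T. Lee, "The mathematical parallels between packet switching and information transmission," arXiv:cs/0610050, 2006.

[2] T. T. Lee and C. H. Lam, "Path switching: A quasi-static routing scheme for large-scale ATM packet switches," *IEEE J. Sel. Areas Commun.*, vol. 15, 1997.

[3] A. Itai and Z. Rosberg, "A golden ratio control policy for a multiple-access channel," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[4] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, vol. 27, 2002.

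[5] D. Kempe, L. J. Schulman, and O. Tamuz, "Quasi-regular sequences and optimal schedules for security games," *Proc. ACM-SIAM SODA*, 2018; arXiv:1611.07169.

[6] J. Frisch, W. Hann-Caruthers, and P. Vahidi Ferdowsi, "Quasi-regular sequences," arXiv:1909.13320, 2019.

[7] A. Corominas, W. Kubiak, and N. Moreno Palli, "Response time variability," *J. Scheduling*, vol. 10, 2007.

[8] L. Ghezzi and R. Baldacci, "A Euclidean algorithm for binary cycles with minimal variance," arXiv:1804.01207, 2018.

[9] M. Andrews and M. Vojnović, "Scheduling reserved traffic in input-queued switches: New delay bounds via probabilistic techniques," *IEEE J. Sel. Areas Commun.*, vol. 21, 2003.

[10] H. N. Gabow, "Using Euler partitions to edge color bipartite multigraphs," *Int. J. Comput. Inf. Sci.*, vol. 5, 1976.

[11] T. H. Szymanski, "A low-jitter guaranteed-rate scheduling algorithm for packet-switched IP routers," *IEEE Trans. Commun.*, vol. 57, no. 11, 2009.

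[12] A. J. Hoffman and J. B. Kruskal, "Integral boundary points of convex polyhedra," in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.
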